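# Reinforcement Learning Without Knowing Who Is in Control

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of making a Reinforcement Learning algorithm off-policy, in the sense that online algorithm selection requires. A learner shares a trajectory set with other algorithms, controls a share $w$ of the episodes, and is not told which ones. We first show that every learner whose policy is a function of the trajectory set can be forced into linear regret, already on a two-armed bandit with side observations. Drawing the policy in secret, and remembering the draw, removes this obstruction. We present Anonymous Exponential Weights (ANEW), whose regret against a policy class $\Pi$, on its $T_{\rm own}$ episodes out of $T$, is $O\big(\sqrt{(|\mathcal A|^H T_{\rm own}+T)\ln|\Pi|}\big)$ for action set $\mathcal A$ and horizon $H$. The term in $T$ is necessary. We then consider arbitrary algorithms. Any algorithm that learns from $n$ episodes can be converted into an off-policy learner that uses $e^{n\psi(w)+O(\sqrt n)}$ episodes, for an explicit function $\psi$, and no conversion has a smaller exponent. A second conversion uses $\tilde O(n|\mathcal A|^H)$ episodes, and an exponential dependence on $H$ is also necessary.

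## 1 Introduction

In Reinforcement Learning (RL), trajectories are expensive, and a system that runs several algorithms has good reason to pool them. Laroche and Féraud (2018) build online algorithm selection on this idea. An algorithm is a black box that maps a trajectory set to a policy, a meta-algorithm hands each episode to one algorithm, and all algorithms train on the result. Their analysis assumes that the algorithms are *off-policy*, meaning that the origin of a trajectory does not bias what is learnt from it. They observe that practical state representations distort this property.

We ask whether the property can be enforced. If a task can be learnt by an algorithm that runs alone, can it be learnt by an off-policy algorithm, and at what cost? The difficulty is that a trajectory set does not record authors. Every trajectory in it is genuine, but another algorithm may react to features that the learner does not model. Even the trajectories in which the learner would have taken the same actions are then a biased sample. The same situation arises when hand-overs to an operator or to a fallback controller are not logged. A learner that knew the authors could discard the foreign trajectories, so our results measure the value of this one bit per episode.

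Section 2 formalises the problem. It separates *public* learners, which are the algorithms of Laroche and Féraud, from *private* learners, which remember a secret random draw.

Section 3 shows that public learners fail, and presents ANEW, a private learner for finite policy classes. For ANEW, an own trajectory costs as much as a round with bandit feedback, and a foreign trajectory as much as a round with full information.

Section 4 answers the general question. Every algorithm can be made off-policy, but the worst-case price is exponential in the smaller of its sample size and the horizon. For long episodes we find the exact base of the exponential. Section 5 concludes. Formal statements are collected in Appendix B and proved in Appendices C to G.

## 2 Off-Policy Learning from a Shared Trajectory Set

### 2.1 Episodes and policies

An episode has $H$ steps. Actions belong to a finite set $\mathcal A$ with $|\mathcal A|\ge2$, and observations to a countable set. A trajectory is a sequence $\varepsilon=(o_1,a_1,\dots,o_H,a_H,o_{H+1})$. Rewards are part of the observations, and the return $\mu(\varepsilon)\in[0,1]$ is a known function of the trajectory. The environment draws each observation from a fixed law given the history of the current episode. No Markov property is assumed.

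Let $e(\varepsilon)$ be the product of the probabilities of the observations in $\varepsilon$. Let $\pi(\varepsilon)$ be the product of the probabilities that policy $\pi$ gives to its actions. The trajectory law and the value of $\pi$ are

$$P_\pi(\varepsilon)=\pi(\varepsilon)e(\varepsilon),\qquad V(\pi)=\sum_\varepsilon P_\pi(\varepsilon)\mu(\varepsilon).$$

A deterministic policy *agrees* with $\varepsilon$ if $\pi(\varepsilon)=1$; otherwise $\pi(\varepsilon)=0$. Considering the uniform policy shows that

$$\sum_\varepsilon e(\varepsilon)=N,\qquad\text{where } N=|\mathcal A|^H.\tag{1}$$

### 2.2 Sharing protocol

We take the viewpoint of one algorithm, the *learner*. The meta-algorithm and the rest of the portfolio form the *system*.

> **Pseudo-code 1: Learning from a shared trajectory set**
>
> For $\tau=1,2,\dots$
> 1. The system chooses $w_\tau\in[0,1]$ and a foreign policy $\pi'_\tau$.
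> 2. The learner chooses a policy $\pi_\tau$.
> 3. A coin $I_\tau\sim\mathrm{Bernoulli}(w_\tau)$ is tossed. Trajectory $\varepsilon_\tau$ is generated by $\pi_\tau$ if $I_\tau=1$ (an *own* episode), and by $\pi'_\tau$ otherwise (a *foreign* episode).
> 4. The learner receives $\varepsilon_\tau$ and nothing else.

At step 1, the system may use the environment, the learner's code and everything that has happened so far. Deterministic meta-algorithms correspond to $w_\tau\in\{0,1\}$.

A learner is *public* if $\pi_\tau$ is a function of $(\varepsilon_1,\dots,\varepsilon_{\tau-1})$. This policy may be stochastic, as with $\epsilon$-greedy exploration. A learner is *private* if it draws a deterministic policy $\pi_\tau$ with fresh coins at step 2 and may remember the draw. A stochastic policy is a mixture of deterministic ones, so private learners can imitate public ones.

### 2.3 Learner evaluation

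The learner is accountable for the episodes that it controls. Its *own regret* against a policy $\pi^*$, and its expected number of own episodes, are

$$\rho_T(\pi^*)=\mathbb E\sum_{\tau=1}^T I_\tau\big(V(\pi^*)-V(\pi_\tau)\big),\qquad T_{\rm own}=\mathbb E\sum_{\tau=1}^T I_\tau .$$

In Section 4, the learner instead outputs a policy $\hat\pi$ after $T$ episodes. We compare $\mathbb EV(\hat\pi)$ with the value that a given algorithm reaches when it runs alone.

### 2.4 Related work

In corralling (Agarwal et al., 2017; Luo et al., 2022), the meta-algorithm supplies importance-weighted feedback, which is information that our learner lacks. Raw sharing is studied by Li et al. (2025) and Afshar et al. (2026), and the replay of stored samples by Joulani et al. (2013). In those bandit models, a foreign sample of an action has the same law as an own sample.

Confounded logs are known to leave policy values only partially identified (Manski, 1990; Kallus and Zhou, 2018; see also Tennenholtz et al., 2021). Our Theorem 1 is an adaptive version of that argument. The closest setting is that of bandits with noncompliance (Della Penna et al., 2016; Kallus, 2018), from which we take the idea that the intended action is an instrument. For $H=1$, this idea and Exp4 (Auer et al., 2002) give own regret $O(\sqrt{|\mathcal A|T\ln|\Pi|})$. ANEW removes the factor $|\mathcal A|$ from the foreign episodes and covers every horizon. We know of no earlier lower bound for private learners in this protocol, and of no earlier analysis of black-box conversion.

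Several tools are borrowed. ANEW uses the learning rate of AdaHedge (de Rooij et al., 2014). Replaying the trajectories that agree with a policy goes back to Kearns et al. (2000) and Li et al. (2011). Running a learner on all subsamples and then selecting is used by Ben-David et al. (2023) against additive contamination. The function $\psi$ appears in the composition of bounded-range private mechanisms (Dong et al., 2020). Our last lower bound hides objects behind random names, as in Shoup (1997).

## 3 Anonymous Exponential Weights

**ANEW description –** ANEW keeps weights over a finite set $\Pi$ of deterministic policies and draws one in secret. The observed trajectory splits $\Pi$ into the policies that agree with it and those that do not. ANEW charges the loss to the side that contains its secret policy.

> **Pseudo-code 2: ANEW**
>
> Set $\hat L_0\equiv0$ and $D_0=1$. For $\tau=1,2,\dots$
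> 1. Set $\eta_\tau=\ln|\Pi|/D_{\tau-1}$ and $p_\tau(\pi)\propto\exp(-\eta_\tau\hat L_{\tau-1}(\pi))$.
> 2. Draw $\pi_\tau\sim p_\tau$ and receive $\varepsilon_\tau$.
> 3. Set $C_\tau=\{\pi\in\Pi:\pi(\varepsilon_\tau)=\pi_\tau(\varepsilon_\tau)\}$ and $\hat\ell_\tau(\pi)=(1-\mu(\varepsilon_\tau))\,\mathbf 1\{\pi\in C_\tau\}/p_\tau(C_\tau)$.
> 4. Set $\hat L_\tau=\hat L_{\tau-1}+\hat\ell_\tau$ and $D_\tau=D_{\tau-1}+\langle p_\tau,\hat\ell_\tau\rangle+\eta_\tau^{-1}\ln\langle p_\tau,e^{-\eta_\tau\hat\ell_\tau}\rangle$.

When $\pi_\tau$ disagrees with the trajectory, the learner knows that the episode was foreign. It must nevertheless update, because these updates cancel the bias from the foreign trajectories that happen to agree. On a foreign episode, every policy receives the same expected charge. On an own episode, $\hat\ell_\tau$ is the usual importance-weighted estimate.

**Theoretical analysis –** The secret draw is necessary. Theorem 1 shows that every public learner can be forced into own regret $w(1-w)T/8$ against the better of two constant actions. Running alone, a bandit algorithm that ignores the side observations solves the same task.

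Theorem 2 shows that ANEW guarantees

$$\rho_T(\pi^*)\le1+2\sqrt{\big(NT_{\rm own}+2(T-T_{\rm own})\big)\ln|\Pi|}$$

for every $\pi^*\in\Pi$ and every system, without knowing $T$ or $T_{\rm own}$. A portfolio of ANEW instances is therefore never much worse than its weakest policy class, whatever the meta-algorithm (Corollary 1). This is a counterpart of Theorem 1 of Laroche and Féraud that needs none of their assumptions on learning curves.

Theorem 3 shows that the term in $T$ is necessary. With two actions, $H=1$, $|\Pi|=2^d$ and share $w$, the minimax own regret is of order $\min(wT,\sqrt{dT})$. A learner that controls one episode in $K$ thus needs order $K^2d$ episodes before it starts to learn. If it knew the authors, order $Kd$ would suffice.

## 4 Black-Box Conversion

**Conversion description –** Let $\alpha$ be any algorithm that finds a good policy from $n$ episodes when it runs alone. Suppose that $w_\tau\ge w$ for all $\tau$. Each of our two conversions builds a list of candidate policies and then runs ANEW on the list.

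*Replay* submits the current policy of $\alpha$ until a trajectory agrees with it, and feeds that trajectory to $\alpha$. After $n$ such steps, it stores the output of $\alpha$ and starts again.

*Enumeration* submits uniformly random action sequences. It then runs $\alpha$ on every $n$-tuple of recorded trajectories.

**Theoretical analysis –** For $w\in(0,1)$, let $\lambda=\ln(1/w)$ and

$$\psi(w)=\max_{\beta\in[0,1]}\big\{\ln(1-\beta+\beta w)+\beta\lambda\big\}=\kappa-1-\ln\kappa,\qquad\kappa=\frac{\lambda}{1-w}.\tag{2}$$

The maximum is attained at $\beta=(1-1/\kappa)/(1-w)\in(0,1)$. Theorem 4 shows that, for fixed $w$ and accuracy, Replay needs $e^{n\psi(w)+O(\sqrt n)}$ episodes and Enumeration needs $\tilde O(nN)$.

Replay is much cheaper than waiting for $n$ consecutive own episodes. At $w=1/2$, waiting costs $2^n$, whereas $e^{n\psi(w)}\approx1.061^n$. As $w\to1$, we have $\psi(w)\sim(1-w)^2/8$. The exponential factor thus stays bounded as long as the foreign share is $O(1/\sqrt n)$.

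Theorem 5 shows that the exponent $\psi(w)$ is exact. It holds against every private learner, including learners designed for the task. The task consists in collecting tokens of hidden quality and handing in a batch of good average quality. A fixed foreign policy collects only bad tokens. The learner can test this only by handing in a whole batch, and almost every batch fails. By letting the batch be handed in one token at a time, the same construction shows that the price can be exponential in $H$.

**Table 1:** Worst-case cost of not knowing who is in control, for constant share $w$.

| Quantity | Authors known | Authors unknown, private learner |
|---|---|---|
| Own regret, two actions, $H=1$, $2^d$ policies | $O(\sqrt{dwT})$ | $\Theta(\min(wT,\sqrt{dT}))$ |
| Own regret, class $\Pi$ | $O(\sqrt{NwT\ln\lvert\Pi\rvert})$ | $O(\sqrt{(Nw+1)T\ln\lvert\Pi\rvert})$ |
| Episodes to convert, long horizon | $n/w$ on average | $\exp(n\psi(w)\pm O(\sqrt n))$ |
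| Episodes to convert, any horizon | $n/w$ on average | $\exp(\Theta(\min(n,\ln N))+O(\ln n))$ |

## 5 Conclusion

The off-policy assumption of online algorithm selection is a real restriction. It cannot be met in general by a map from trajectory sets to policies. It can always be met with a secret draw. The price is moderate for finite policy classes and short episodes, and exponential in the worst case. For portfolio design, the results argue for recording the author of each trajectory whenever the algorithms use different representations.

These are worst-case results, and we report no experiments. The hard environments have large observation sets, and their foreign policies use a feature that the learner has no time to learn. Two questions remain open. Our bounds show that the price can be polynomial in $N$, but do not determine the degree. Also, Enumeration takes computation exponential in $n$, and we do not know whether this can be avoided.

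## A Glossary

| Symbol | Meaning | First use |
|---|---|---|
| $\varepsilon$, $\mu(\varepsilon)$ | Trajectory and its return | Section 2.1 |
| $e(\varepsilon)$, $\pi(\varepsilon)$ | Environment and policy factors of its probability | Section 2.1 |
| $N$ | Number of action sequences | Equation (1) |
| $I_\tau$, $w_\tau$ | Indicator and probability of an own episode | Section 2.2 |
| $\rho_T$, $T_{\rm own}$ | Own regret and expected number of own episodes | Section 2.3 |
| $n$ | Episodes that $\alpha$ needs alone | Section 4 |
| $\lambda$, $\psi(w)$ | $\ln(1/w)$ and the conversion exponent | Equation (2) |

## B Theoretical analysis

### B.1 Own regret

**Theorem 1 (No public learner is off-policy).** Let $H=1$ and $|\mathcal A|=2$, and let $\Pi$ consist of the two constant policies. For every public learner, $w\in(0,1)$ and $T\ge1$, there are an environment and a public foreign algorithm such that, with $w_\tau\equiv w$,

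$$\max_{\pi^*\in\Pi}\rho_T(\pi^*)\ge w(1-w)T/8.$$

**Theorem 2 (ANEW own regret).** Let $|\Pi|\ge2$ and $N_\Pi=\min(N,|\Pi|)$. For every environment, system, $T\ge1$ and $\pi^*\in\Pi$, ANEW satisfies

$$\rho_T(\pi^*)\le1+2\sqrt{\big(N_\Pi T_{\rm own}+2(T-T_{\rm own})\big)\ln|\Pi|}.$$

**Corollary 1 (Portfolios).** Consider $K$ independent ANEW instances with classes $\Pi_1,\dots,\Pi_K$ of size at most $B$. Let the meta-algorithm be arbitrary, except that it selects an instance without seeing the current draws. Its expected total return is at least

$$T\min_k\max_{\pi\in\Pi_k}V(\pi)-K-2\sqrt{K(N+2K)T\ln B}.$$

**Theorem 3 (Foreign trajectories have a cost).** Let $H=1$, $|\mathcal A|=2$ and $d\ge1$. There is a class $\Pi$ of $2^d$ policies with the following property. For every private learner, $w\in(0,1]$ and $T\ge1$, there are an environment and a fixed foreign policy such that, with $w_\tau\equiv w$,

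$$\max_{\pi^*\in\Pi}\rho_T(\pi^*)\ge\min\big(wT,\sqrt{dT}\big)/24.$$

### B.2 Conversion

**Definition 1.** Let $\alpha$ be a possibly randomised algorithm that, given its seed, plays and outputs deterministic policies. It *reaches $v$ in $n$ episodes* in an environment if, after running alone for $n$ episodes, it outputs a policy of value at least $v$ with probability at least $1/2$.

**Theorem 4 (Every algorithm can be made off-policy).** Fix $\alpha$, $n\ge1$ and $w,\xi\in(0,1)$. There are two private learners that use $\alpha$ as a black box and run for

$$T=\tilde O\left(\frac{n\,e^{n\psi(w)+\lambda\sqrt n}}{w^2\xi^2}\right)\qquad\text{and}\qquad T=\tilde O\left(\frac{nN}{w^2\xi^2}\right)$$

episodes respectively. In every environment where $\alpha$ reaches $v$ in $n$ episodes, and against every system with $w_\tau\ge w$, each outputs $\hat\pi$ with $\mathbb EV(\hat\pi)\ge v-\xi$. The notation $\tilde O$ hides logarithms of $n$, $1/w$, $1/\xi$ and, in the second bound, $N$.

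**Theorem 5 (The price is exponential).** Let $w\in(0,1)$ and let $b,m$ be positive integers with $b$ dividing $m$. Set $M=16(\lceil e^{m\psi(w)}\rceil+2m)^2$ and suppose that $N\ge M^{2b+5}$. There is a class of environments with the following properties.

1. A single algorithm reaches the value $1$ in $m+m/b-1$ episodes in every environment of the class.
2. Suppose that $T+1\le\frac18e^{m\psi(w)-\lambda\sqrt m}$. For every private learner, there are an environment of the class and a fixed foreign policy such that, with $w_\tau\equiv w$, its output after $T$ episodes has $\mathbb EV(\hat\pi)\le1/5$.

For given $\mathcal A$, $H$, $n$ and $w$, let $T^*$ be the least $T$ such that every $\alpha$ admits a private learner with the guarantee of Theorem 4 for $\xi=1/2$.

**Corollary 2 (Price of the off-policy assumption).** Fix $w\in(0,1)$. If $H$ is large enough as a function of $n$, then

$$\ln(1+T^*)=n\psi(w)\pm O(\sqrt n).$$

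For all $\mathcal A$, $H$ and $n$, with constants $c,C>0$ that depend only on $w$,

$$c\min(n,\ln N)-C\ \le\ \ln(1+T^*)\ \le\ C\big(\min(n,\ln N)+\ln n\big).$$

*Proof.* The upper bounds follow from Theorem 4. For the first lower bound, take $b=m=n$ in Theorem 5. For the second, take $b=1$. Since $\ln M=O(m)$, the conditions $2m-1\le n$ and $M^7\le N$ hold for $m=\lfloor c'\min(n,\ln N)\rfloor$ with $c'>0$ small enough. If this $m$ is $0$, the bound is trivial. ∎

## C No public learner is off-policy

Theorems 1 and 3 use environments of the following form. The first observation $o=(z,x)$ is uniform on $\{1,\dots,d\}\times X$, where $X$ is a large finite set. Action 1 returns a label $u(o)\in\{0,1\}$, and action 2 returns $1/2$. We draw a parameter $s$, and then draw the labels independently, with a law that depends on $s$ and $z$. The foreign policy may use $s$ and the label of the current observation.

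Write $r(o,a)$ for the return. For a deterministic policy $\pi^*$,

$$\rho_T(\pi^*)=\mathbb E\sum_{\tau\le T}I_\tau\big(r(o_\tau,\pi^*(o_\tau))-\mu(\varepsilon_\tau)\big).\tag{3}$$

In the *resampled run*, the label is drawn afresh at every episode. The two runs can be coupled so that they coincide unless a first observation repeats. That event has probability at most $T^2/(2|X|)$. Hence the right-hand side of (3), averaged over $s$ and $u$, differs from its resampled version by at most $T^3/|X|$.

It therefore suffices to prove a strictly larger bound, independent of $X$, for the resampled run, with a comparator $\pi_s\in\Pi$. We then take $X$ large and fix a pair $(s,u)$ whose regret is at least the average.

*Proof of Theorem 1.* Take $d=1$ and $s$ uniform on $\{0,1\}$. Each label equals $s$ with probability $1/(1+w)$. If $u(o)=s$, the foreign algorithm plays action 2. Otherwise it imitates the learner's current policy, which it can compute from the trajectory set.

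Condition on the past trajectories and on $o_\tau$ in the resampled run. Let $q$ be the probability that $\pi_\tau$ gives to action 1. Then

$$\mathbb P(\text{action }1,\ \text{return }s)=\frac1{1+w}\cdot wq,\qquad\mathbb P(\text{action }1,\ \text{return }1-s)=\frac w{1+w}\cdot q.$$

These probabilities are equal. By induction, the law of the trajectories does not depend on $s$, and neither does the law of $q$.

Let $\Delta=\frac1{1+w}-\frac12=\frac{1-w}{2(1+w)}$, and let $\pi_s$ play action 1 if $s=1$ and action 2 otherwise. An own episode has regret $(1-q)\Delta$ if $s=1$, and $q\Delta$ if $s=0$. The average own regret is thus $wT\Delta/2$, which is strictly larger than $w(1-w)T/8$. ∎

## D ANEW own regret

*Proof of Theorem 2.* Let $v_\tau=\langle p_\tau,\hat\ell_\tau^2\rangle$. By construction,

$$\langle p_\tau,\hat\ell_\tau\rangle=1-\mu(\varepsilon_\tau),\qquad v_\tau\le1/p_\tau(C_\tau).$$

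Condition on everything up to and including step 1 of the protocol, and on $I_\tau$. The policy $\pi_\tau$ still has law $p_\tau$, which has full support.

*Foreign episodes.* Here $\varepsilon_\tau$ is independent of $\pi_\tau$, so we may also condition on $\varepsilon_\tau$. It splits $\Pi$ into at most two non-empty sides, and $C_\tau$ equals side $C$ with probability $p_\tau(C)$. Hence $\mathbb E\hat\ell_\tau(\pi)=1-\mu(\varepsilon_\tau)$ for every $\pi$, and $\mathbb Ev_\tau\le2$. In particular, $\langle p_\tau,\hat\ell_\tau\rangle-\hat\ell_\tau(\pi^*)$ has mean zero.

*Own episodes.* Let $\bar p(\varepsilon)=\sum_\pi p_\tau(\pi)\pi(\varepsilon)$. The trajectory has law $\bar p(\varepsilon)e(\varepsilon)$. The set $C_\tau$ consists of the policies that agree with it, so $p_\tau(C_\tau)=\bar p(\varepsilon_\tau)$. Hence

$$\mathbb E\hat\ell_\tau(\pi)=1-V(\pi),\qquad\mathbb Ev_\tau\le\sum_{\varepsilon:\,\bar p(\varepsilon)>0}e(\varepsilon).$$

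The last sum is at most $N$ by (1). It is also at most $\sum_{\pi\in\Pi}\sum_\varepsilon\pi(\varepsilon)e(\varepsilon)=|\Pi|$.

Combining the two cases gives

$$\rho_T(\pi^*)=\mathbb E\Big[\sum_{\tau\le T}\langle p_\tau,\hat\ell_\tau\rangle-\hat L_T(\pi^*)\Big],\qquad\mathbb E\sum_{\tau\le T}v_\tau\le N_\Pi T_{\rm own}+2(T-T_{\rm own}).\tag{4}$$

*Pathwise bound.* This step is the AdaHedge argument. Let

$$h_\tau=-\eta_\tau^{-1}\ln\langle p_\tau,e^{-\eta_\tau\hat\ell_\tau}\rangle,\qquad\delta_\tau=D_\tau-D_{\tau-1}=\langle p_\tau,\hat\ell_\tau\rangle-h_\tau.$$

Jensen's inequality gives $\delta_\tau\ge0$, so $\eta_\tau$ is non-increasing. Since $h_\tau\ge0$, we have $\delta_\tau\le1$. The inequalities $\ln y\le y-1$ and $e^{-y}\le1-y+y^2/2$, for $y\geq 0$, give $\delta_\tau\le\eta_\tau v_\tau/2$.

The function $\Phi_\tau(\eta)=-\eta^{-1}\ln\big(|\Pi|^{-1}\sum_\pi e^{-\eta\hat L_\tau(\pi)}\big)$ is non-increasing in $\eta$, by the power mean inequality. Also $h_\tau=\Phi_\tau(\eta_\tau)-\Phi_{\tau-1}(\eta_\tau)$ and $\Phi_0=0$. Therefore

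$$\sum_{\tau\le T}h_\tau\le\Phi_T(\eta_T)\le\hat L_T(\pi^*)+D_{T-1}.$$

The bracket in (4) is thus at most $D_{T-1}+D_T-1\le2D_T-1$. Finally,

$$D_\tau^2-D_{\tau-1}^2=2D_{\tau-1}\delta_\tau+\delta_\tau^2\le v_\tau\ln|\Pi|+\delta_\tau .$$

Summing over $\tau$ gives $(D_T-1)^2\le D_T(D_T-1)\le\ln|\Pi|\sum_\tau v_\tau$. The theorem follows from (4) and Jensen's inequality. ∎

*Proof of Corollary 1.* Apply Theorem 2 to each instance, treating the others as part of the system. The numbers of own episodes add up to $T$. Sum the $K$ bounds and apply the Cauchy–Schwarz inequality. ∎

## E Foreign trajectories have a cost

*Proof of Theorem 3.* We use the environments of Appendix C, with $\Pi$ the set of policies that depend only on $z$. Let $s$ be uniform on $\{-1,1\}^d$, and let

$$\delta=\min\Big(\frac14,\ \frac1w\sqrt{\frac d{32T}}\Big).$$

A label in state $z$ equals 1 with probability $1/2+s_z\delta$. The comparator $\pi_s$ plays action 1 exactly when $s_z=1$.

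On an observation with label $u$, the foreign policy plays action 1 with probability $1/(4\mathbb P_s(u\mid z))$, which is at most 1. In the resampled run, a foreign episode therefore shows (action 1, return 1), (action 1, return 0) and action 2 with probabilities $1/4$, $1/4$ and $1/2$, whatever $s$ is.

The system ignores the learner's coins, so we may fix them all. If the learner intends action 2, the outcome of the episode has a law that does not depend on $s$. If it intends action 1 in state $z$, the three outcomes have probabilities

$$\gamma+ws_z\delta,\qquad\gamma-ws_z\delta,\qquad\frac{1-w}2,\qquad\text{where }\gamma=\frac{1+w}4.$$

Since $\gamma-w\delta\ge1/4$, flipping $s_z$ changes this law by a Kullback–Leibler divergence of

$$2w\delta\ln\frac{\gamma+w\delta}{\gamma-w\delta}\le16w^2\delta^2 .$$

State $z$ occurs with probability $1/d$. By the chain rule, flipping $s_z$ changes the law of the first $T$ trajectories by a divergence of at most $16w^2\delta^2T/d\le1/2$. By Pinsker's inequality, the total variation distance is at most $1/2$.

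It follows that at every episode, on average over $s$, the intended action differs from that of $\pi_s$ with probability at least $1/4$. Each such error costs $\delta$ if the episode is own. The average own regret is at least $wT\delta/4\ge\min(wT,\sqrt{dT})/23$. ∎

## F Every algorithm can be made off-policy

### F.1 Selection

Suppose that we hold a list $\Pi$ of at most $B$ deterministic policies, with $B\ge2$. Let $N'=\min(N,B)$. We run ANEW on $\Pi$ for

$$T_2=\big\lceil64N'\ln B/(w\xi)^2\big\rceil$$

episodes, and output the policy drawn at a uniformly random one of them. (If the list has one element we output it, and if it is empty we output any policy.)

Let $\pi^*$ be the best policy of the list. Each term $V(\pi^*)-V(\pi_\tau)$ is non-negative, and $w_\tau\ge w$. Theorem 2 therefore gives

$$\mathbb E\big[V(\pi^*)-V(\hat\pi)\big]\le\frac{1+2\sqrt{N'T_2\ln B}}{wT_2}\le\frac\xi2 .$$

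It remains to build a list that contains a policy of value at least $v$ with probability at least $1-\xi/2$.

### F.2 Replay

**Lemma 1 (Bias of an agreeing trajectory).** Suppose that the learner submits a deterministic policy $\pi$ until a trajectory agrees with it. Conditionally on the past at the start of this wait, that trajectory has a law $Q$ such that, for all $f\ge0$ and $s>0$,

$$\mathbb E_Q\big[f^{1+1/s}\big]\ge e^{-\psi(w)-s\lambda^2/8}\big(\mathbb E_{P_\pi}f\big)^{1+1/s}.$$

*Proof.* Own trajectories always agree with $\pi$, so the expected length $c$ of the wait is at most $1/w$. If $\varepsilon$ agrees with $\pi$, then $e(\varepsilon)=P_\pi(\varepsilon)$. Summing over the episode at which the wait ends gives $Q(\varepsilon)=r(\varepsilon)P_\pi(\varepsilon)$, where

$$r(\varepsilon)=\sum_\tau\mathbb E\Big[\mathbf 1\{\text{the wait reaches }\tau\}\big(w_\tau+(1-w_\tau)\pi'_\tau(\varepsilon)\big)\Big]\in[wc,c].$$

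In the rest of this proof, $\mathbb E$ refers to $P_\pi$, so that $\mathbb Er=1$.

Write $r/c=1-\gamma+\gamma w$ with $\gamma(\varepsilon)\in[0,1]$, and let $\beta=\mathbb E\gamma$. Then $1/c=1-\beta+\beta w$. Concavity of the logarithm gives $\ln(r/c)\ge-\gamma\lambda$. Hence, by (2),

$$\mathbb E[-\ln r]\le\ln(1-\beta+\beta w)+\beta\lambda\le\psi(w).$$

The variable $-\ln r$ lies in an interval of length $\lambda$. Hoeffding's lemma gives $(\mathbb Er^{-s})^{1/s}\le e^{\psi(w)+s\lambda^2/8}$. Hölder's inequality gives

$$(\mathbb Ef)^{1+1/s}\le\mathbb E\big[rf^{1+1/s}\big]\,(\mathbb Er^{-s})^{1/s},$$

and the lemma follows. ∎

An *attempt* draws a fresh seed for $\alpha$ and feeds it $n$ trajectories obtained as in Lemma 1. Let $U_i$ be the probability that $\alpha$, continued alone from its seed and its first $i$ trajectories, outputs a policy of value at least $v$. Then $\mathbb EU_0\ge1/2$, and $U_n$ is the indicator that the attempt succeeds.

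Moreover, $U_i$ is the mean of $U_{i+1}$ when the next trajectory has law $P_\pi$, where $\pi$ is the current policy of $\alpha$. We apply Lemma 1 $n$ times, and Jensen's inequality to the seed. Conditionally on the earlier attempts,

$$\mathbb P(\text{success})\ge2^{-1-1/s}\,e^{-n\psi(w)-ns\lambda^2/8}.$$

With $s=2/(\lambda\sqrt n)$, this is at least $q_0=\frac12e^{-n\psi(w)-\lambda\sqrt n}$.

Make $L=\lceil\ln(4/\xi)/q_0\rceil$ attempts. They all fail with probability at most $\xi/4$. Their expected total length is at most $nL/w$. By Markov's inequality, they finish within $T_1=\lceil4nL/(w\xi)\rceil$ episodes except with probability $\xi/4$.

We stop after $T_1$ episodes and select among the outputs, with $B=L$. Since $\psi(w)\le\lambda$, we have $\ln L=\tilde O(n)$. The total $T_1+T_2$ satisfies the first bound of Theorem 4.

### F.3 Enumeration

Draw $L=\lceil\log_2(4/\xi)\rceil$ seeds. Submit uniformly random action sequences for $T_1=\lceil4nLN/(w\xi)\rceil$ episodes. For each seed and each $n$-tuple of recorded trajectories that is a possible run of $\alpha$ with that seed, add the output of $\alpha$ to the list. The list has at most $B=LT_1^n$ elements.

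For the analysis, imagine an observer who sees the coins $I_\tau$. The observer runs $\alpha$ with the $L$ seeds in turn, always feeding it the next *own* trajectory that agrees with its current policy $\pi$. Given the past, episode $\tau$ is fed and equals $\varepsilon$ with probability $(w_\tau/N)P_\pi(\varepsilon)$. So every fed trajectory has law exactly $P_\pi$, and each episode is fed with probability at least $w/N$.

The observer's runs thus all fail with probability at most $2^{-L}\le\xi/4$. They finish within $T_1$ episodes except with probability $\xi/4$. When they finish, their outputs belong to the list. Since $N'\le N$ and $\ln B=\tilde O(n)$, the total $T_1+T_2$ satisfies the second bound. This completes the proof of Theorem 4. ∎

## G The price is exponential

Let $\beta$ attain the maximum in (2). Set

$$k=m/b,\qquad\theta=m\beta-\sqrt m,\qquad q=e^{-m\psi(w)+\lambda\sqrt m}.$$

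### G.1 The environments

Let $X$ be a set of size $M$, and $Y$ an ordered set of size $M^2$. Let $\mathcal S=\{1,\dots,k\}\times\{0,\dots,m\}\times Y$, and let $Z$ be a set of size $|\mathcal S|M^2$, disjoint from $Y$. An environment is specified by

$$u:X\to\{0,1\},\qquad\text{an injection }f:X\to Y,\qquad\text{an injection }g:\mathcal S\times X\to Z.$$

The name $f(x)$ is a *token* with label $u(x)$. The name $g(s,x)$ is a *receipt* with state $s$. A public receipt $\bot$ has state $(0,0,-\infty)$. In a state $(j,c,y)$, the entry $j$ counts deposits, $c$ counts the labels equal to 1, and $y$ is the last token deposited.

The first observation $x$ is uniform on $X$. The intermediate observations are blank, and the $H$ actions spell one command.

- **Draw** shows the token $f(x)$ and returns 0.
- **Deposit**$(z,y_1,\dots,y_b)$ is *valid* if $z$ is a receipt with state $(j,c,y)$, $j<k$, and $y_1,\dots,y_b$ are tokens with $y<y_1<\dots<y_b$. Let $c'$ be $c$ plus the sum of their labels, capped at $m$. If $j+1<k$, a valid deposit shows $g((j+1,c',y_b),x)$ and returns 0. If $j+1=k$, it is *final*: it shows no name and returns $\mathbf 1\{c'\ge\theta\}$.
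- **Idle**, an invalid deposit, and any sequence that spells no command show nothing and return 0.

Each command has exactly one spelling. This is possible because $|Z|\le2m^2M^4$, so that there are at most $2+(|Z|+1)M^{2b}\le M^{2b+5}\le N$ commands.

The class consists of the environments in which the mean of $u$ over $X$ is at least $\beta-1/(4\sqrt m)$.

### G.2 Learning alone

The algorithm draws $m$ tokens and sorts them. Starting from $\bot$, it deposits the first $k-1$ blocks of $b$ tokens. It outputs the policy that always makes the final deposit. This takes $m+k-1$ episodes.

The tokens are distinct except with probability $m^2/(2M)\le1/128$. The sum of their labels has mean at least $m\beta-\sqrt m/4$ and variance at most $m/4$. By Chebyshev's inequality, it is below $\theta$ with probability at most $4/9$. Since $4/9+1/128<1/2$, the first claim of Theorem 5 holds.

### G.3 Learning from the shared trajectory set

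Draw the labels $u(x)$ independently from $\mathrm{Bernoulli}(\beta)$, and draw $f$ and $g$ as independent uniform injections. The foreign policy plays Draw if $u(x)=0$, and Idle otherwise.

Fix the learner's coins. Regard its output as the policy of an additional episode $T+1$, which it controls. Then $\mathbb EV(\hat\pi)$ is at most the probability that one of the $T+1$ episodes returns 1.

We define an *ideal run* with the same $u$, $f$, $g$ and coins $I_\tau$, and with three changes:

1. First observations are sampled without replacement.
2. A deposit is invalid if it cites a name, other than $\bot$, that no earlier episode has shown.
3. All returns are 0.

The first observations of the two runs can be coupled to coincide except with probability $(T+1)^2/M$. Call an episode of the ideal run *lucky* if the learner's intended command is one of the following:

- **(a)** a deposit that cites a token or a receipt, other than $\bot$, that has not been shown;
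- **(b)** a valid final deposit with $c'\ge\theta$.

If the first observations coincide and no episode is lucky, the two runs are identical and every return is 0. It remains to bound the probabilities of (a) and (b) in the ideal run.

*Event (a).* The ideal run depends on $f$ and $g$ only through the values already shown. Given the past, including the arguments of those values, the rest of $f$ is a uniform injection into the names not yet shown. If $i$ tokens have been shown, any other name of $Y$ is a token with probability $(M-i)/(M^2-i)\le1/M$. The same argument applies to $g$. A command cites at most $b+1$ names, so (a) has probability at most $(b+1)/M$.

*Event (b).* We first compute the law of the labels given the trajectories of the ideal run.

First observations do not repeat, so each name shown is the value of $f$ or $g$ at a new argument. It is therefore uniform among the unshown names of its kind, whatever the labels are. The entries $j$ and $y$ of each shown receipt are determined by the commands that produced it. The validity of a deposit is thus a function of the earlier trajectories.

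Consequently, the likelihood of the trajectories depends on the labels through only one factor per episode $\tau\le T$. This factor is the probability of the executed action sequence:

$$w\,\mathbf 1\{\text{it is the intended one}\}+(1-w)\,\mathbf 1\{\text{it is the foreign one for label }u(x_\tau)\}.$$

The labels $u(x_\tau)$ are therefore independent given the trajectories.

Consider an episode that showed a token. If the learner did not intend Draw, the label is 0. If it did, the factor is $w$ for label 1 and $1$ for label 0. In both cases, the conditional probability of label 1 is at most

$$\beta'=\frac{\beta w}{1-\beta+\beta w}.$$

Now condition on the earlier trajectories and on the current first observation, which together determine the intended command. Suppose that it is a valid final deposit. Follow the receipts back to $\bot$. Because of the order constraint, $c'$ is the sum of the labels of $m$ distinct shown tokens, and the earlier trajectories and the command determine which ones. Markov's inequality applied to $e^{\lambda c'}$ gives

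$$\mathbb P(c'\ge\theta)\le e^{-\lambda\theta}\Big(1-\beta'+\frac{\beta'}w\Big)^m=e^{\lambda\sqrt m}\,e^{-m\beta\lambda}(1-\beta+\beta w)^{-m}=q.$$

*Conclusion.* By hypothesis, $(T+1)q\le1/8$, and hence $T+1\le e^{m\psi(w)}$. By the choice of $M$,

$$\mathbb EV(\hat\pi)\le(T+1)q+\frac{(T+1)(b+1)+(T+1)^2}M\le\frac18+\frac1{16}=\frac3{16}.$$

By Chebyshev's inequality, the random environment lies outside the class with probability at most $4m/M\le1/16$. Conditionally on its lying in the class, $\mathbb EV(\hat\pi)\le3/15$. After averaging over the learner's coins, some environment of the class therefore has $\mathbb EV(\hat\pi)\le1/5$. This completes the proof of Theorem 5. ∎
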